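# Finding Overlapping Expander Communities: Exponential Lower Bounds at a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Sachdeva and Schoenebeck showed how to recover overlapping communities from three assumptions: a community has random edges, outsiders are attached to it more weakly than members, and communities explain a constant fraction of each node's edges. For dense communities they noted that randomness can be weakened to the edges being well distributed. We ask how far it can be weakened for sparse communities, when well distributed means spectral expansion.

Suppose that members have at least $D$ neighbors in their community, outsiders have at most $\beta D$, all degrees are at most $RD$, and each community is a $\lambda$-expander. For every prime $q$ and every $\delta>0$ we construct $n$-node networks with $R=q$, $\beta=1/q$ and $\lambda R=1+\delta$ whose edges split into communities in $2^{n^{\Omega(1)}}$ ways. In each splitting every node lies in exactly $q$ communities, and no two splittings share a community. We also show that finding even one community is NP-hard, with $\beta$ arbitrarily small, $\lambda R$ arbitrarily close to $1$, and $R$ a large constant.

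The constant $1$ in the example is optimal as $\beta\to0$: for fixed parameters with $\lambda R<(1-\beta)^2$, there are only $O(n/k)$ communities of size $k$. The lower bounds concern expanders, and do not apply to communities with independent random edges.

## 1 Introduction

When communities overlap, most edges of a member may leave any one of its communities. A community must then be recognized by its internal structure. Arora, Ge, Sachdeva and Schoenebeck [1] gave a rigorous framework for this. Their algorithms list all communities of constant density, in polynomial time when sizes are similar and overlap is bounded, and in quasi-polynomial time in general.

Their paper begins two extensions. Section 4.1 of [1] replaces independent edges by weaker conditions on how edges are spread, but keeps communities dense. Section 5 lowers the density to order $k^{-1/2}$ for communities of size $k$, but requires independent edges, small intersections, and no edges outside communities. It is natural to ask whether one can have sparsity without independence.

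**Modeling sparse communities.** Some condition on the inside of a community is needed. In a disjoint union of small cliques, any union of the cliques has well-attached members and unattached outsiders. The standard deterministic substitute for a sparse random graph is an expander. We therefore ask how good an expander a community must be for the network to determine it up to a short list.

**This paper.** The answer depends on the product of two numbers: the expansion parameter $\lambda$, and the ratio $R$ of total degree to degree within a community. When outsiders are very weakly attached, the critical value of $\lambda R$ is $1$. Slightly below it, the average node lies in a bounded number of communities. Slightly above it, the number can be $2^{n^{\Omega(1)}}$, and finding one is NP-hard. No such behavior occurs at constant density, where the quasi-polynomial algorithm of [1] applies.

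### 1.1 Formal Assumptions and Statement of Results

The network is a simple graph on $n$ nodes with adjacency matrix $A$. We write $A_C$ for the submatrix indexed by $C$, $J$ for an all-ones matrix, and $\|\cdot\|$ for the Euclidean or spectral norm. Let $C$ be a set of $k$ nodes, and let $D>0$.

**Assumption 1)** *Expansion.* Every member of $C$ has at least $D$ neighbors in $C$, and $\|A_C-\frac DkJ\|\le\lambda D$.

**Assumption 2)** *Gap.* Every node outside $C$ has at most $\beta D$ neighbors in $C$.

**Assumption 3)** *Load $R$.* Every node of the network has degree at most $RD$.

**Definition 1.** A *$(k,D,\beta,\lambda)$-community* is a set of $k$ nodes satisfying Assumptions 1 and 2.

In the notation of [1], the density is $\alpha=D/k$ and the gap is $(1-\beta)\alpha$. The load plays the role of $d/\gamma$, where each node lies in at most $d$ communities and these explain a $\gamma$ fraction of its edges. A random graph $G(k,p)$ with $pk\gg\log k$ satisfies Assumption 1 with high probability, with $D\sim pk$ and $\lambda=o(1)$ (see [9]).

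**Informal Theorem 1** (See Theorem 3) *For every prime $q$ and $\delta>0$, there are networks of load $q$ whose edges can be split in $2^{n^{\Omega(1)}}$ ways into communities with $\beta=1/q$ and $\lambda=(1+\delta)/q$, each node lying in exactly $q$ of them. The degree can be logarithmic, or the density can be $\Theta(k^{-\eta})$ for any fixed $0<\eta<1$.*

This lower bound is unconditional. One might hope that having too many answers is the only obstacle, but it is not.

**Informal Theorem 2** (See Theorem 5) *For every $\delta>0$ and every sufficiently large prime $q$, it is NP-hard to tell whether a network of load $q+o(1)$ has a community with $\beta=\delta$ and $\lambda=(1+\delta)/q$, or has no set at all whose members and outsiders are separated by $\delta D$ in their number of neighbors in it.*

Unless NP $=$ RP, recovery remains hard when every node lies in only one or two sets satisfying Definition 1 (Corollary 7). A counting bound shows that the example cannot be pushed further.

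**Informal Theorem 3** (See Theorem 8) *For fixed parameters with $\lambda R<(1-\beta)^2$, a network of load $R$ has $O(n/k)$ communities with given $k$ and $D$.*

**Paper Organization.** Section 2 builds the example. Section 3 turns it into a hardness result. Section 4 proves the counting bound, and Section 5 discusses what remains open.

### 1.2 Related Work

Communities defined by a gap go back to Mishra et al. [15]. Balcan et al. [5] found graphs with superpolynomially many dense ones, and proved that finding one is as hard as planted clique. Rubinstein [18] proved a lower bound of $n^{\tilde\Omega(\log n)}$ under the Exponential Time Hypothesis. These results concern constant density, so they cannot exceed the quasi-polynomial bound of [1]. We borrow three ideas used in Rubinstein's reduction: a graph of consistent local assignments [8], low-degree labels to create a gap, and auxiliary nodes that punish unintended sets.

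Oveis Gharan and Rezaei [16] proposed induced expanders as a model of overlapping communities, and gave a bicriteria approximation for the largest one. They assume no gap. Kapralov, Trevisan and Wrzos-Kaminska [12] recover the $\log_2 n$ overlapping coordinate cuts of a subsampled hypercube.

The closest technical work is by Mao [14], on high-dimensional expanders. Using algebraic curves and determinants, he constructs special sets of $O(t)$ directions in $F^t$ along which $2^{t/3}$ linearly independent functions are affine. Each hyperplane contains an $O(|F|^{-1/2})$ fraction of his directions, which in our setting corresponds to $\lambda=O(R^{-1/2})$. Lemma 2 gives exponential dimension, with a smaller exponent, for *every* spanning set of $O(t)$ directions. This lets us use random directions and reach $\lambda=(1+\delta)/R$. Its proof uses a classical Hilbert series inequality in the style of Golod–Shafarevich [11] and Fröberg [10]. Lines with directions in a small-bias set appear earlier in low-degree testing [7].

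The proof of Theorem 8 adapts the passage from local to global correlation on expanders [2, 4, 6].

## 2 When Expansion is Just Too Weak

Throughout Sections 2 and 3, $q$ is a prime and $F=\mathbb F_q$.

### 2.1 Warmup: Functions that are Affine in Many Directions

Given nonzero *directions* $v_1,\dots,v_m\in F^t$, let $\mathcal A$ be the space of functions $F^t\to F$ that are affine on every line $x+Fv_i$.

**Lemma 2.** *If the directions span $F^t$, then among them are $s\ge t^2/(300m)$ linearly independent vectors $u_1,\dots,u_s$ such that every $F$-valued function on the cube $\{\sum_i c_iu_i:c\in\{0,1\}^s\}$ extends to a member of $\mathcal A$. In particular, $\dim\mathcal A\ge2^s$.*

There are in general far more linear constraints than unknowns, so subtracting one count from the other gives nothing. We instead impose the constraints one operator at a time, and show that each costs only a small *factor* in a generating function.

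*Proof.* Choose coordinates in which $t$ of the directions form the standard basis. Define operators $\partial_v^{(e)}$ on multilinear polynomials by
$$f(x+Tv)=\sum_{e\ge0}\big(\partial_v^{(e)}f\big)(x)\,T^e .$$
The operator $\partial_v^{(e)}$ preserves multilinearity and maps homogeneous degree $j$ to degree $j-e$. These operators commute, as one sees by expanding $f(x+Tv+T'v')$ in both orders.

Call a space $U$ of multilinear polynomials *stable* if it is the direct sum of its homogeneous parts $U_j$ and is preserved by all these operators. Put $H_U(z)=\sum_j(\dim U_j)z^j$. Let $U'$ be the kernel of $\partial_v^{(e)}$ in a stable space $U$. By commutativity $U'$ is stable, and by rank–nullity $\dim U'_j\ge\dim U_j-\dim U_{j-e}$. Hence
$$H_{U'}(z)\ge(1-z^e)H_U(z)\qquad\text{for real }0<z<1 .$$

Start with all multilinear polynomials, and take the kernels of $\partial^{(e)}_{v_i}$ in turn for all $i$ and all $2\le e\le t$. The result is a stable space $V$ whose members lie in $\mathcal A$. Set $z=t/(16m)\le1/16$. Since $\prod_{e\ge2}(1-z^e)\ge1-2z^2$,
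$$H_V(z)\ge(1+z)^t(1-2z^2)^m\ge e^{tz/2-4mz^2}=e^{tz/4}.$$
If $s$ is the largest degree occurring in $V$, then also
$$H_V(z)\le\sum_{j\le s}\binom tj z^j\le8^s(1+z/8)^t\le8^se^{tz/8}.$$
Thus $s\ge tz/(8\ln8)\ge t^2/(300m)$.

Take a homogeneous $f\in V$ of degree $s$, scaled so that some monomial $\prod_{i\in I}x_i$ has coefficient $1$. Setting the variables outside $I$ to zero leaves exactly this monomial. The derivatives of $f$ in the variables of $I$ lie in $V$, and restrict to all multilinear monomials in those variables. These monomials span the functions on $\{0,1\}^I$. $\Box$

The vectors $u_i$ and a basis of $\mathcal A$ can be found by linear algebra in time polynomial in $m$ and $q^t$.

### 2.2 A Network with Exponentially Many Community Structures

**Theorem 3.** *Fix a prime $q$ and $0<\delta<1$. There is $c>0$ such that the following holds for all large $t$ and all integers $r\ge1$. For some $k=\Theta(rtq^t)$ and $D=\Theta(rt)$, there is a $qD$-regular network on $q^2k$ nodes with at least $2^{(k/D)^c}$ pairwise disjoint families of $(k,D,\frac1q,\frac{1+\delta}q)$-communities. In each family,*

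1. *every node lies in exactly $q$ communities;*
2. *every edge lies inside exactly one community;*
3. *any two communities share at most $k/(q(q+1))$ nodes.*

Taking $r=1$ gives $D=\Theta(\log n)$. A larger $r$ gives density $\Theta(k^{-\eta})$ for any fixed $0<\eta<1$. In both cases there are $2^{n^{\Omega(1)}}$ families. If the true family is chosen uniformly among them, an algorithm that sees the network and outputs $N$ sets names a true community with probability at most $N2^{-n^{\Omega(1)}}$.

The case $\eta=1/2$ is close to the sparse model of [1] with overlap $d=q$. It differs in that expansion replaces independence, and intersections are bounded by $k/(d(d+1))$ instead of $k/(20d^2)$.

We first choose the directions. Fix pairwise non-proportional nonzero vectors $w_0,\dots,w_q\in F^2$. A direction has *class* $p$ if its first two coordinates are $w_p$.

**Lemma 4.** *For $t\ge2$ there are $m=\Theta_{q,\delta}(t)$ directions, equally many of each class, such that for every nonzero $\xi\in F^t$ the set $Z_\xi=\{i:\xi\cdot v_i=0\}$ has size at most $(1+\delta)m/q$. They can be found in time $q^{O(t)}$.*

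*Proof.* Let $m$ be the least multiple of $q+1$ exceeding $3\delta^{-2}qt\ln q$. Assign the classes evenly and choose all other coordinates at random. If $\xi$ is supported on the first two coordinates, then $|Z_\xi|=m/(q+1)$. Otherwise $|Z_\xi|$ is binomial with mean $m/q$, and it exceeds the bound with probability at most $e^{-\delta^2m/(3q)}<q^{-t}$. A union bound gives existence. The method of conditional expectations, fixing one direction at a time, gives the algorithm. $\Box$

These directions span $F^t$, since $(1+\delta)/q<1$. Repeated directions are distinguished by their indices.

**Lifted-Lines Construction**

1. A *base line* is a pair $b=(i,L)$, where $L$ is a coset of $Fv_i$.
2. Base lines $(i,L)$ and $(j,L')$ *cross* if $v_i,v_j$ have different classes and $L\cap L'\ne\emptyset$. They then meet in a single point. Let $B$ be the graph of crossings.
3. A *lift* of $b$ is a pair $(b,g)$, where $g:L\to F$ is affine. The nodes of the network $G_0$ are all the lifts.
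4. Join $(b,g)$ and $(b',g')$ if $b,b'$ cross at a point $x$ and $g(x)=g'(x)$.

There are $k_0=mq^{t-1}$ base lines, each with $q^2$ lifts. At each of its $q$ points, a base line crosses $qm/(q+1)$ others. So $B$ is regular of degree $D_0=q^2m/(q+1)$, and $G_0$ is regular of degree $qD_0$.

*Proof.* (Theorem 3) We begin with $r=1$. For $f\in\mathcal A$ let $C_f$ consist of the lifts $(b,f|_L)$, one for each base line. Different functions give different sets, and each $C_f$ induces a copy of $B$.

*Gap.* If $(b,g)\notin C_f$, then $g$ agrees with $f$ in at most one point of $L$. So $(b,g)$ has at most $D_0/q$ neighbors in $C_f$.

*Expansion.* Let $Y$ be the $m\times m$ matrix with $Y_{ij}=1$ if $v_i,v_j$ have different classes, and $Y_{ij}=0$ otherwise. For $\xi\in F^t$ and $j\in Z_\xi$, the character $x\mapsto\exp(2\pi\sqrt{-1}\,\xi\cdot x/q)$ is constant on lines of direction $v_j$. Let $\chi_{\xi,j}$ be the resulting function on base lines of index $j$, extended by zero. These functions form an orthogonal basis. The character sums to zero on lines of direction $v_i$ when $i\notin Z_\xi$, so
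$$A_B\,\chi_{\xi,j}=q\sum_{i\in Z_\xi}Y_{ij}\,\chi_{\xi,i}.$$
Thus $A_B$ is block diagonal, with one block $qY[Z_\xi]$ for each $\xi$.

For $\xi=0$ the block is $qY$. It has the simple eigenvalue $D_0$, on the constant function, and its other eigenvalues are $0$ and $-D_0/q$. For $\xi\ne0$ and real $y$ supported on $Z_\xi$, Cauchy–Schwarz gives
$$y^{\mathsf T}Yy=\Big(\sum_iy_i\Big)^2-\sum_{p=0}^q\Big(\sum_{i\text{ in class }p}y_i\Big)^2\le\frac q{q+1}\Big(\sum_iy_i\Big)^2\le\frac q{q+1}|Z_\xi|\,\|y\|^2 .$$
The norm of a nonnegative symmetric matrix is its top eigenvalue, so this block has norm at most $(1+\delta)D_0/q$. Therefore
$$\Big\|A_B-\frac{D_0}{k_0}J\Big\|\le\frac{1+\delta}qD_0 .\tag{1}$$
Every $C_f$ is thus a community, and $B$ is connected.

*The families.* Let $\mathcal L\subseteq\mathcal A$ consist of the $q^3$ affine functions of the first two coordinates. Each coset $f+\mathcal L$ gives a family $\{C_{f+\psi}:\psi\in\mathcal L\}$. Projection to the first two coordinates maps a base line bijectively to a line of $F^2$, and maps crossing base lines to nonparallel lines.

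An affine function on one line of $F^2$ has exactly $q$ affine extensions to the plane. Applied to $g-f|_L$, this gives property 1. Affine functions on two nonparallel lines that agree at the intersection have exactly one common extension, which gives property 2. A nonzero $\psi\in\mathcal L$ vanishes identically only on base lines of a single class, and on at most a $1/q$ fraction of those. This gives property 3.

By Lemma 2 there are at least $q^{2^s-3}$ cosets, with $s=\Omega(t)$. Since $k_0/D_0\le q^t$, this is at least $2^{(k_0/D_0)^c}$ for some $c>0$.

For general $r$, replace each node by $r$ nonadjacent copies and each edge by a complete bipartite graph. This multiplies sizes, degrees and the norm in (1) by $r$, and preserves all the properties. $\Box$

## 3 When a Single Community is Hard to Find

Write $\deg_S(u)$ for the number of neighbors of $u$ in $S$. The *margin* of a nonempty set $S$ is
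$$\min_{u\in S}\deg_S(u)-\max_{u\notin S}\deg_S(u),$$
where an empty maximum is $0$. A community has margin at least $(1-\beta)D$.

**Theorem 5.** *Let $1/\delta\ge4$ be an integer and let $q$ be a sufficiently large prime. Given $k$, $D$ and a network of maximum degree at most $qD+1$, it is NP-hard to distinguish between the following cases.*

- *The network has a $(k,D,\delta,\frac{1+\delta}q)$-community.*
- *Every nonempty set of nodes has margin less than $\delta D$.*

*This holds with $D=\Theta(\log n)$, and also with $D\ge k^{1-\eta}$ for any fixed $\eta>0$.*

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, an alphabet $\Sigma_u$ for each vertex, and a map $\pi_e:\Sigma_u\to\Sigma_{u'}$ for each edge $e=(u,u')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $u'$. By [3, 17], for alphabets of size bounded in terms of $\delta$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta/2$ fraction of the edges. Take $q$ larger than both $2/\delta^2$ and the alphabet sizes.

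Lemma 2 lets us store any labeling in some $C_f$. To eliminate the unwanted sets we add nodes called *detectors*. When a set breaks a rule, the degrees of certain detectors form a finely spaced progression, and one of them falls inside the gap.

**Detector Construction**

1. *Storing labels.* Build $G_0$ with $\delta/2$ in place of $\delta$. Choose $t$, logarithmic in the instance size, so that $2^{s-1}$ is at least the number of Label Cover vertices. Give each vertex $u$ its own cube edge in direction $u_1$, and let $b_u$ be the base line through that edge. Identify $\Sigma_u$ with a set of lifts of $b_u$.

   Evaluations at the endpoints of these cube edges are independent functionals on $\mathcal A$. Complete them to a basis of the dual space using evaluations at a set $O$ of further points. Each labeling is then stored by exactly one $f\in\mathcal A$ vanishing on $O$.

2. *Rules.* A rule is a pair $(P,Q)$ of disjoint sets of at most $q$ lifts. We use three kinds.

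   (a) For each pair of base lines $b,b'$ crossing at $x$, and each $y\in F$, take the lifts of $b$ with value $y$ at $x$ and the lifts of $b'$ with value $y$ at $x$.

   (b) Take $(\{a\},\emptyset)$ whenever $a$ is a lift of some $b_u$ outside $\Sigma_u$, or a lift that is nonzero at a point of $O$.

   (c) For each $e=(u,u')$ and $y\in\Sigma_{u'}$, take $(\pi_e^{-1}(y),\{y\})$.

3. *Clouds.* Let $X$ be a $d_X$-regular graph whose nontrivial eigenvalues are at most $\delta d_X/(8q)$ in absolute value. Replace each lift $a$ by the *cloud* $\{a\}\times X$. Join $(a,i)$ to $(a',i')$ when $aa'$ is an edge of $G_0$ and $ii'$ is an edge of $X$. Put $D=D_0d_X$ and $h=\delta D/(2q^2)$.

4. *Rule detectors.* For each rule $(P,Q)$ and each $w\in\{0,h,2h,\dots,D\}$, add a node with $w$ neighbors in each cloud of $P$ and $D-w$ neighbors in each cloud of $Q$.

5. *Counting detectors.* For each base line, each nonempty set $T$ of its lifts, and each $w\in\{h,2h,\dots,\delta D\}$ with $w|T|\le qD$, add a node with $w$ neighbors in each cloud of $T$.

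Detectors are given pairwise disjoint neighborhoods. Their number $N_{\rm det}$ is polynomial and does not depend on $X$, so it suffices to have $|X|\ge qDN_{\rm det}$.

To build $X$, take an explicit expander $X_0$ of constant degree $d_0$ with the required eigenvalue ratio [13], of polynomial size at least $qD_0d_0N_{\rm det}$. Replace each of its nodes by $r$ copies as before. Here $r$ is any multiple of $2q^2/\delta$ with $r\ge(4q/\delta)^2$, so $h$ is an integer and $D\ge(4q/\delta)^2$. A constant $r$ gives $D=\Theta(\log n)$, and a large polynomial $r$ gives $D\ge k^{1-\eta}$. All degrees are at most $qD+1$. Finally, set
$$k_1=k_0|X|,\qquad k=k_1+(D/h+1)\big(k_0D_0/2+|E|\big).$$

**Lemma 6.** *Let $S$ have margin at least $\delta D$, and put $\theta=\max_{u\notin S}\deg_S(u)$. Then the cloud nodes of $S$ are exactly the clouds of a nonempty set $\mathcal T$ of lifts. For every rule $(P,Q)$, the set $\mathcal T$ meets $P$ if and only if it meets $Q$. The largest number $\ell$ of lifts of one base line in $\mathcal T$ satisfies $\ell<2/\delta$ and $\ell\delta D\le\theta$.*

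*Proof.* (i) *Clouds are not split.* Let $x$ be the indicator of $S$ on cloud nodes, and let $\bar x$ be obtained by averaging $x$ over each cloud. Let $A_1=A_{G_0}\otimes A_X$. A cloud node is adjacent to at most one detector. So $A_1x$ is at least $\theta+\delta D-1$ on members and at most $\theta$ on nonmembers.

The vector $A_1\bar x$ is constant on clouds. Let $x'$ be the indicator of the clouds where it is at least $\theta+\delta D/2$. Wherever $x\ne x'$, the vectors $A_1x$ and $A_1\bar x$ differ by at least $\delta D/4$. Hence
$$\frac{\delta D}4\|x-x'\|\le\|A_1(x-\bar x)\|\le qD_0\cdot\frac{\delta d_X}{8q}\|x-\bar x\|\le\frac{\delta D}8\|x-x'\| .$$
The last step holds because $\bar x$ is the closest vector to $x$ that is constant on clouds. So $x=x'$, which defines $\mathcal T$. It is nonempty because $S$ contains an edge and detectors are pairwise nonadjacent.

(ii) *Some member has small degree.* Let $\mathcal T(b)$ be the set of lifts of $b$ in $\mathcal T$, and let $n_b(x,y)$ count those with value $y$ at the point $x$. Two lifts of $b$ agree in at most one point, so
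$$\sum_{x,y}n_b(x,y)^2\le(q+\ell-1)|\mathcal T(b)| .$$
The degree sum of $G_0[\mathcal T]$ is the sum of $n_b(x,y)\,n_{b'}(x,y)$ over all $y$ and all ordered crossing pairs $b,b'$, with $x$ the crossing point. Bound each product by the average of the two squares. As $b$ crosses $D_0/q$ base lines at each point, the average degree of $G_0[\mathcal T]$ is at most $(1+(\ell-1)/q)D_0$. Some member of $S$ therefore has $\deg_S\le(1+(\ell-1)/q)D+1$. Since $D\ge q$,
$$\theta+\delta D\le(1+\ell/q)D.\tag{2}$$

(iii) *Progressions.* No node has $\deg_S$ strictly between $\theta$ and $\theta+\delta D$. It follows that
$$\text{if }p,2p,\dots,jp\text{ are values of }\deg_S\text{ and }0<p\le\delta D/2,\text{ then }jp\le\theta.\tag{3}$$
Apply this to the counting detectors of a set $\mathcal T(b)$ of size $\ell$, with $p=\ell h\le q^2h=\delta D/2$. Their degrees run up to $\ell\delta D$, unless the condition $w\ell\le qD$ stops them earlier. In that case they exceed $qD-\delta D/2$. Then $\theta+\delta D>qD+1$, which is impossible because $S$ is nonempty. Hence $\ell\delta D\le\theta$.

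Together with (2) and $q>2/\delta^2$, this gives $\ell<2/\delta$. Using (2) again gives $\theta<D$.

Now suppose $\mathcal T$ contains $j\ge1$ lifts from one side of a rule and none from the other. The detectors of that rule have degrees $0,jh,2jh,\dots,jD$. By (3), $\theta\ge D$, a contradiction. $\Box$

*Proof.* (Theorem 5) Suppose a labeling satisfies every edge, and let $f$ store it. For every rule, $|C_f\cap P|=|C_f\cap Q|\in\{0,1\}$. Let $C$ consist of the clouds of $C_f$ and the detectors of the rules that meet $C_f$. There is one such rule for each crossing pair and one for each edge of $E$, so $|C|=k$.

Cloud nodes in $C$ have $D$ or $D+1$ neighbors in $C$, and other cloud nodes have at most $D/q+1\le\delta D$. Rule detectors have exactly $D$ if they are in $C$, and none otherwise. Counting detectors have at most $\delta D$.

It remains to check expansion. By (1) and the choice of $X$, the adjacency matrix of the cloud part of $C$ is within $(1+\delta/2)D/q$ of $\frac D{k_1}J$. The detectors in $C$ add disjoint stars with $D$ leaves, a matrix of norm $\sqrt D$. The projections $J/k_1$ (padded with zeros) and $J/k$ differ in norm by the sine of the angle between their ranges, which is $\sqrt{(k-k_1)/k}\le D^{-1/2}$. Hence
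$$\Big\|A_C-\frac DkJ\Big\|\le\frac{1+\delta/2}qD+2\sqrt D\le\frac{1+\delta}qD.\tag{4}$$

Conversely, suppose some set has margin at least $\delta D$, and apply Lemma 6. By rules (a) and the connectivity of $B$, every $\mathcal T(b)$ is nonempty. By rules (b), $\mathcal T(b_u)\subseteq\Sigma_u$. By rules (c), $\pi_e(\mathcal T(b_u))=\mathcal T(b_{u'})$ for every edge $e=(u,u')$. Labeling each $u$ by a random element of $\mathcal T(b_u)$ satisfies each edge with probability at least $1/\ell>\delta/2$. $\Box$

### 3.1 Adding the Completeness Assumption

To obtain polynomial time for cliques of different sizes, [1] also assumes that communities are fairly distinct, and that every set that looks like a community is one. These assumptions do not help here.

**Corollary 7.** *Let $\delta,q$ be as in Theorem 5. Unless NP $=$ RP, no polynomial time algorithm lists the $(k,D,\delta,\frac{1+\delta}q)$-communities of a network of load $q+2$. This holds even under the promise that every node lies in one or two such sets, and that any two share at most one node.*

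*Proof.* First, the communities of the constructed network correspond bijectively to satisfying labelings. Indeed, a community has $\theta\le\delta D$, so $\ell=1$ in Lemma 6. Rules (a) force $\mathcal T=C_f$ for some $f\in\mathcal A$. Rules (b) and (c) say that $f$ vanishes on $O$ and stores a satisfying labeling. The membership of each detector is then determined by its degree.

By [19], unless NP $=$ RP, no polynomial time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one solution. Apply the construction to the clause–variable instance of such a formula, whose alphabets have size at most $7$. The network has zero or one community accordingly.

Let $H$ be the graph with adjacency matrix $A_B\otimes A_X$, together with $k-k_1$ further nodes that have disjoint neighborhoods of size $D$ in it. As in (4), $H$ satisfies Assumption 1. Attach a new copy of $H$ to every node $u$ of the network, identifying $u$ with one node of the copy. The load is now at most $q+2$. Each copy is a community, and the original community, if any, remains one.

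There are no others. A community containing no new node is a community of the original network. Suppose a community $C$ contains a new node of the copy at $u$ but is not that copy. Then $C\setminus\{u\}$ splits into two nonempty parts with no edges between them. The smaller part $S$ has minimum degree at least $D-1$, while Assumption 1 gives
$$(D-1)|S|\le\mathbf 1_S^{\mathsf T}A\mathbf 1_S\le\Big(\frac12+\frac{1+\delta}q\Big)D|S| .$$
This is false for our parameters. So the promise holds, and the number of communities reveals whether the formula is satisfiable. $\Box$

## 4 When Expansion is Strong Enough

**Theorem 8.** *Fix $R\ge1$, $0\le\beta<1$ and $\lambda\ge0$ with $\lambda R<(1-\beta)^2$. There is a constant $K$ such that, for all $k$ and $D$, an $n$-node network of maximum degree at most $RD$ has at most $Kn/k$ $(k,D,\beta,\lambda)$-communities.*

For $R=q$ and $\beta=1/q$, the transition therefore occurs between $\lambda R=(1-1/q)^2$ and $\lambda R=1$.

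Write $\epsilon=1-\beta$, and note that $\lambda<\min(\epsilon,1/R)$. Constants in this section depend only on $R,\beta,\lambda$. For a subset $S$ of a community $C$, Assumption 1 gives
$$\mathbf 1_S^{\mathsf T}A\mathbf 1_S\le\frac Dk|S|^2+\lambda D|S|,\tag{5}$$
$$e(S,C\setminus S)\ge(1-\lambda)\frac Dk|S|\,|C\setminus S|,\tag{6}$$
where $e(\cdot,\cdot)$ counts edges. For (6), evaluate the Laplacian form of $C$ at $\mathbf 1_S-\frac{|S|}k\mathbf 1_C$.

For a random community $C$, drawn from any distribution, define
$$\mu=\mathbb E\,\mathbf 1_C,\qquad M=\mathbb E\,\mathbf 1_C\mathbf 1_C^{\mathsf T},\qquad \Gamma=M-\mu\mu^{\mathsf T},\qquad\Phi=\sum_u\mu_u^2(1-\mu_u).$$
The gap forces the memberships of adjacent nodes to be correlated. Expansion turns this into a large eigenvalue of the covariance $\Gamma$.

**Lemma 9.** *There is a constant $c_0>0$ such that $\|\Gamma\|\ge c_0\Phi$.*

*Proof.* Put $\tau=2\epsilon/R$ and $\nu_u=\max(\mu_u,\tau)$. Let $Z_{uv}=\Gamma_{uv}/(\nu_u\nu_v)$, a positive semidefinite matrix. Let $\Psi=\sum_u\mu_u^2(1-\mu_u)/\nu_u$, so that $\Psi\ge\Phi/2$.

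Averaging Assumption 1 gives $A\circ M\preceq\frac DkM+\lambda D\,\mathrm{diag}(\mu)$, where $\circ$ is the entrywise product. Therefore
$$\langle A\circ M,Z\rangle\le\frac Dk\langle M,Z\rangle+\frac{\lambda D}\tau\Psi\le\frac D{\tau^2}\|\Gamma\|+\frac{\lambda D}\tau\Psi.\tag{7}$$
The last step holds because the matrix $(M_{uv}/\nu_u\nu_v)$ is positive semidefinite with trace at most $k/\tau^2$.

We bound the left side from below, one row at a time. Rows with $\mu_u\in\{0,1\}$ vanish. For any other $u$, let $a_v=\Pr[v\in C\mid u\in C]$ and $b_v=\Pr[v\in C\mid u\notin C]$. Row $u$ contributes
$$\frac{\mu_u^2(1-\mu_u)}{\nu_u}\sum_{v\sim u}\frac{a_v(a_v-b_v)}{\nu_v}.$$
Each term of the sum is at least $a_v-b_v-\tau/4$. To see this, note that $\mu_v$ lies between $a_v$ and $b_v$.

- If $a_v<b_v$, then $a_v/\nu_v\le1$.
- If $a_v\ge b_v$ and $\nu_v=\mu_v$, then $a_v/\nu_v\ge1$.
- If $a_v\ge b_v$ and $\nu_v=\tau$, the term is at least $(a_v-b_v)^2/\tau\ge a_v-b_v-\tau/4$.

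Assumptions 1 and 2 give $\sum_{v\sim u}(a_v-b_v)\ge\epsilon D$. So the sum is at least $\epsilon D-RD\tau/4=\epsilon D/2$, and the left side of (7) is at least $\epsilon D\Psi/2$. Rearranging,
$$\|\Gamma\|\ge\tau^2\,\frac{\epsilon^2-\lambda R}{2\epsilon}\,\Psi.\qquad\Box$$

*Proof.* (Theorem 8) Let $\mathcal C$ be the family of all communities, which we may assume is nonempty.

(i) *Many communities overlap a fixed one.* Draw $C,C'$ independently and uniformly from $\mathcal C$, and let $W=|C\cap C'|/k$. Since $\sum_{v\sim u}M_{uv}\ge D\mu_u$, Cauchy–Schwarz gives
$$\mathbb E\,\mathbf 1_{C\cap C'}^{\mathsf T}A\mathbf 1_{C\cap C'}=\sum_{u,v}A_{uv}M_{uv}^2\ge\frac DR\|\mu\|^2=\frac{Dk}R\,\mathbb EW .$$
With (5), this yields $\mathbb EW^2\ge2\rho\,\mathbb EW$ for $\rho=(1/R-\lambda)/2$. Now $W^2\le\rho W+\mathbf 1[W\ge\rho]$ and $\mathbb EW=\|\mu\|^2/k\ge k/n$. Hence $\Pr[W\ge\rho]\ge\rho k/n$.

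So for some $C_0$, the family $\mathcal F=\{C\in\mathcal C:|C\cap C_0|\ge\rho k\}$ has size at least $(\rho k/n)|\mathcal C|$. It suffices to bound $|\mathcal F|$ by a constant.

(ii) *If $C$ is uniform on a subfamily of $\mathcal F$ with at least two members, then $\Phi\ge c_1k$ for a constant $c_1>0$.* Let $\varphi=\Phi/k$. We may assume $\varphi\le\rho^2/8$. The set $U=\{u:\mu_u>1/2\}$ satisfies
$$|U|\le2k,\qquad\mathbb E|U\setminus C|\le4\varphi k,\qquad\sum_{u\notin U}\mu_u^2\le2\varphi k .$$
Since $\rho k\le\sum_{u\in C_0}\mu_u\le|U|+\sqrt{2\varphi}\,k$, we have $|U|\ge\rho k/2$. Since $\|A\|\le RD$,
$$\mathbb E\,e(C\cap U,C\setminus U)\le\sum_{u\in U,\,v\notin U}A_{uv}\mu_v\le2RDk\sqrt\varphi .$$
By (6),
$$|U|\cdot\mathbb E|C\setminus U|\le\mathbb E\big[|C\cap U|\,|C\setminus U|\big]+k\,\mathbb E|U\setminus C|=O(\sqrt\varphi\,k^2).$$
Thus $\mathbb E|C\triangle U|=O(\sqrt\varphi\,k)$.

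On the other hand, distinct communities are far apart. If $C\ne C'$, every node of $C\setminus C'$ has at least $\epsilon D$ neighbors in $C\setminus C'$. By (5), $|C\setminus C'|\ge(\epsilon-\lambda)k$. Two independent samples differ with probability at least $1/2$, so
$$(\epsilon-\lambda)k\le\mathbb E|C\triangle C'|\le2\,\mathbb E|C\triangle U|=O(\sqrt\varphi\,k).$$
This bounds $\varphi$ from below by a positive constant.

(iii) *A large family would contradict Lemma 9.* Fix an integer $N>\max(1,2/(c_0c_1))$. If $|\mathcal F|$ exceeds a constant depending on $N$, Ramsey's theorem gives $N$ members whose pairwise intersections all have size within $k/N$ of one value $\omega\in[0,k]$. The Gram matrix of their indicators is $\omega J+(k-\omega)I+\Delta$, with $\|\Delta\|\le k$.

Take $C$ uniform on these $N$ sets. The nonzero eigenvalues of $N\Gamma$ are those of the Gram matrix after centering, and centering removes $\omega J$. So $\|\Gamma\|\le2k/N<c_0c_1k$. This contradicts (ii) and Lemma 9. $\Box$

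## 5 Conclusion

In the sparse setting, expansion can replace randomness in keeping the number of candidate communities small, but the expansion required grows with the load. For a nearly perfect gap the boundary is $\lambda R=1$. Just past it, bounded overlap, equal sizes and the absence of ambient edges do not prevent exponentially many explanations of one network.

Several questions remain. For a fixed $\beta>0$ our bounds on the critical value of $\lambda R$ differ by the factor $(1-\beta)^2$. The exponent in $2^{n^{\Omega(1)}}$ shrinks as $q$ grows or $\delta$ shrinks, and we do not know whether it must. Theorem 8 is a counting statement, and we make no claim about running time below the threshold. The decision problem of Theorem 5 relies on the gap holding at every node, so hardness for a version that tolerates a few exceptional nodes would need another argument. Finally, our communities are highly structured. It would be interesting to know whether similar examples exist for communities with independent edges when the load grows with $n$.

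## References

[1] S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. EC 2012. arXiv:1112.1831.

[2] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. STOC 2008.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[4] M. Bafna, J.-T. Hsieh, P. Kothari. Rounding large independent sets on expanders. arXiv:2405.10238.

[5] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, S.-H. Teng. Finding endogenously formed communities. SODA 2013. arXiv:1201.4899.

[6] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[7] E. Ben-Sasson, M. Sudan, S. Vadhan, A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. STOC 2003.

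[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.

[9] U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. Random Structures & Algorithms, 2005.

[10] R. Fröberg. An inequality for Hilbert series of graded algebras. Math. Scand., 1985.

[11] E. Golod, I. Shafarevich. On the class field tower. Izv. Akad. Nauk SSSR, 1964.

[12] M. Kapralov, L. Trevisan, W. Wrzos-Kaminska. Recovering communities in structured random graphs. arXiv:2601.16910.

[13] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

[14] S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937.

[15] N. Mishra, R. Schreiber, I. Stanton, R. Tarjan. Clustering social networks. WAW 2007.

[16] S. Oveis Gharan, A. Rezaei. Approximation algorithms for finding maximum induced expanders. arXiv:1511.02786.

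[17] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[18] A. Rubinstein. Detecting communities is hard, and counting them is even harder. ITCS 2017. arXiv:1611.08326.

[19] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.
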